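\documentclass[12pt,leqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\Y}{\mathcal Y}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Fr}{Fr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title[Coordinate tests for the conditional Fr\'echet mean]{Marginal Coordinate Tests for the Conditional Fr\'echet Mean: Hilbert Rigidity and the Resolution Limit}
\author{Claude}
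\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether one can test, without modeling the response, that a predictor has no effect on the conditional Fr\'echet mean of a random object. The predictor law is known, the remaining predictors have no atoms and do not determine the tested one, and the response lies in a bounded, complete, separable metric space. We prove that a valid test consistent against all alternatives exists if and only if the space is isometric to a convex subset of a Hilbert space. This holds for finite-sample validity and for pointwise asymptotic validity. For compact spaces, we identify exactly the alternatives against which no test has power above its size, and give one test that detects all others. The supremum of the undetectable effects is then a metric invariant. On a Riemannian ball of radius $r\to0$ it equals $2\|R\|r^3/(9\sqrt3)+O(r^4)$, for an explicit norm $\|R\|$ of the curvature tensor. On the product of a Euclidean factor and a manifold without local parallel vector fields, small contaminations of a nondegenerate conditional independence model can be detected only through the Euclidean factor.
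\end{abstract}

\maketitle

\section{Introduction}

Fr\'echet regression describes a response $Y$ in a metric space $(\Y,d)$ through the conditional Fr\'echet mean
$$m(x)=\operatorname*{argmin}_{a\in\Y}E\{d^2(a,Y)\mid X=x\},$$
where $X=(X_1,\ldots,X_p)$ is Euclidean \citep{petersen2019}. A basic inferential question is which predictors this function depends on. For a coordinate $j$, the hypothesis of interest is
$$H_{0j}^{\oplus}:\ m(X)\text{ is almost surely a function of }X_{-j}.$$
Tests of partial effects are available within the global Fr\'echet regression model, for univariate distributions \citep{petersen2021}, covariance matrices \citep{xu2025} and general objects \citep{song2026}. \citet{cai2026} compare the losses of fitted Fr\'echet regressions. Each of these approaches requires a model for $m$ or an accurate estimate of it.

\citet{chen2026} recently showed how to avoid the response regression altogether. They use unlabeled data to residualize $X_j$ against $X_{-j}$ and pair the residual with a kernel built from response distances. This extends the marginal coordinate test of \citet{cook2004} to metric spaces of negative type. Their null hypothesis, however, is $Y\indep X_j\mid X_{-j}$. A rejection may reflect a change in dispersion or shape alone, so it does not show that $X_j$ enters the Fr\'echet regression function.

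For a Euclidean response this gap is easy to close. Conditional independence and conditional mean independence are both untestable without restrictions \citep{shah2020,lundborg2024}, and both become testable once the predictor law is known \citep{candes2018,zhang2020}. For conditional independence, this remedy works in any response space. One might therefore expect that enough unlabeled data, together with a suitable statistic, would also yield a test of $H_{0j}^{\oplus}$ for general random objects. We show that this is false outside Hilbert geometry, and we determine what can still be tested.

The obstruction is that a sample cannot distinguish rapid variation of the conditional law with $X_{-j}$ from a mixture. Two groups may have equal means in every fine stratum while only their mixtures over strata are visible. In a linear space the mixtures again have equal means. Fr\'echet means need not behave this way. The failure of the tower rule in particular curved spaces is well known \citep{emery1991,mccormack2022}, and curvature is known to govern variance inequalities \citep{sturm2003,song2025}. Our task is to turn this phenomenon into necessary and sufficient conditions for testing. It differs from the difficulty of estimating nearly nonunique means \citep{hundrieser2024}, since it occurs even when every law has a unique, uniformly well-conditioned mean.

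We obtain three main results. They assume a known predictor law under which $X_{-j}$ has no atoms and does not determine $X_j$. First, among all bounded, complete, separable metric spaces, a valid and universally consistent test of $H_{0j}^{\oplus}$ exists exactly for the convex subsets of Hilbert spaces. No geodesic or differentiable structure is assumed. Second, for compact spaces we characterize every undetectable alternative. The size of these alternatives is governed by an invariant $\Delta(\Y)$, which we compute with its sharp leading constant on small Riemannian balls. Third, on a class of manifolds that includes spheres and positive definite matrices, the undetectable alternatives include all small contaminations of a nondegenerate conditional independence model that have no effect on the mean of the Euclidean factor.

Section~\ref{sec:population} gives the population characterization. Section~\ref{sec:geometry} contains the classification and the curvature formula, and Section~\ref{sec:local} treats local alternatives. Section~\ref{sec:examples} works through common response spaces, and Section~\ref{sec:conclusion} discusses the scope of the results. Proofs appear in the Supplementary Material that follows the main text.

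\section{Population characterization}\label{sec:population}

This section fixes the testing problem, describes the alternatives that cannot be detected, and measures how large their effects can be.

\subsection{The mean coordinate hypothesis}

Fix $j$ and write $Z=X_{-j}$ and $z=x_{-j}$. Let $\Pi$ denote the law of $X$.

\begin{assumption}[Response space]\label{as:space}
The metric space $(\Y,d)$ is complete and separable, with diameter $D<\infty$.
\end{assumption}

\begin{assumption}[Predictors]\label{as:pred}
Under $\Pi$, the law of $Z$ has no atoms, and $X_j$ is not almost surely a function of $Z$.
\end{assumption}

For a finite measure $\mu$ on $\Y$, put
$$F_\mu(a)=\int d^2(a,y)\,\mu(dy),\qquad V(\mu)=\inf_{a\in\Y}F_\mu(a).$$
Let $\Fr(\mu)$ be the possibly empty set of minimizers, which we call the means of $\mu$. We use two elementary facts repeatedly. A common mean of several measures is a mean of every mixture of them. Moreover, if $a\in\Fr(\mu)$ and $t>0$, then $\Fr(\mu+t\delta_a)=\{a\}$.

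All laws $P$ of $(X,Y)$ below have predictor marginal $\Pi$, and $P_x$ denotes the conditional law of $Y$ given $X=x$. The model $\mathcal P$ consists of the laws for which $P_x$ has a unique mean $m(x)$ for $\Pi$-almost every $x$. Let $\mathcal P_0\subseteq\mathcal P$ be the set on which $H_{0j}^{\oplus}$ holds. The other members of $\mathcal P$ are the alternatives.

A test $\varphi_n$ is a possibly randomized function of $n$ independent labeled observations, and it may depend on $\Pi$. Such a test can simulate an unlabeled sample of any size. Our impossibility results therefore apply to every semi-supervised procedure. We call $P$ \emph{undetectable} if
$$E_P\varphi_n\leq\sup_{Q\in\mathcal P_0}E_Q\varphi_n\qquad\text{for every $n$ and every test $\varphi_n$.}$$
A sequence of tests is \emph{consistent} against $P$ if $E_P\varphi_n\to1$.

\subsection{Hidden means}

\begin{definition}\label{def:hidden}
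A law $P$ has a \emph{hidden mean} if $(X,Y)\sim P$ can be coupled with a random element $M$ of $\Y$ such that
$$M\indep X_j\mid Z,\qquad M\in\Fr\{\mathcal L(Y\mid X,M)\}\quad\text{a.s.}$$
The set of such laws is denoted by $\mathcal C$.
\end{definition}

Every null law has the hidden mean $M=m(X)$. For a general member of $\mathcal C$, the coordinate $X_j$ would have no effect on the mean if the latent variable $M$ were added to the conditioning variables. The second requirement is a metric analogue of the martingale couplings of \citet{strassen1965}.

To construct a test, take continuous functions $g_1,g_2,\ldots$ on $\R^p\times\Y$, bounded by one, whose integrals determine finite signed measures. Such a sequence exists on every Polish space. Let $\Psi=(2^{-k/2}g_k)_{k\geq1}$, which takes values in the unit ball of $\ell_2$, and let $\overline\Psi_n$ be its sample mean. For $\alpha\in(0,1)$, define
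\begin{equation}\label{eq:universal}
\varphi_n^*=I\Big\{\inf_{Q\in\mathcal C}\|\overline\Psi_n-E_Q\Psi\|>(n\alpha)^{-1/2}\Big\}.
\end{equation}

\begin{theorem}\label{thm:hidden}
Suppose that Assumption~\ref{as:space} holds, and let $Z'$ be an independent copy of $Z$.
\begin{enumerate}
\item[(i)] For every $P\in\mathcal C$, every $n$ and every test $\varphi_n$,
$$E_P\varphi_n\leq\sup_{Q\in\mathcal P_0}E_Q\varphi_n+\binom n2\Pr(Z=Z').$$
\item[(ii)] If $\Y$ is compact, then $\varphi_n^*$ has level $\alpha$ on $\mathcal P_0$ for every $n$ and is consistent against every $P\notin\mathcal C$.
\end{enumerate}
In particular, if $\Y$ is compact and $Z$ has no atoms, a law is undetectable if and only if it has a hidden mean.
\end{theorem}

The proof of part (i) randomizes the null law over a fine partition, in the manner of \citet{shah2020}, \citet{barber2020} and \citet{kim2022}. The bound is also informative for discrete predictors. If $Z$ is uniform on $\{0,1\}^{p-1}$, its last term is at most $n^22^{-p}$. Every map from that cube to $\Y$ is $D$-Lipschitz, so imposing this Lipschitz bound on the null regression function would not help.

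\subsection{The resolution limit}

Call two probability measures $\mu_0,\mu_1$ on $\Y$ \emph{linked} if there are a probability measure $\lambda$ and Markov kernels $K_0,K_1$ on $\Y$ such that
$$\mu_i=\int K_i(a)\,\lambda(da),\qquad a\in\Fr\{K_i(a)\}\quad\text{for $\lambda$-almost every $a$},\quad i=0,1.$$
Two laws with a common mean are linked, every law is linked to itself, and a mixture of linked pairs is linked. The \emph{resolution limit} of the space is
$$\Delta(\Y)=\sup\big\{d(m_0,m_1):\ \mu_0,\mu_1\text{ are linked},\ \Fr(\mu_0)=\{m_0\},\ \Fr(\mu_1)=\{m_1\}\big\}.$$
It depends on the metric alone.

Let $\widetilde X$ be obtained from $X$ by redrawing $X_j$ independently from its conditional law given $Z$. The \emph{effect} of $X_j$ under $P\in\mathcal P$ is the essential supremum of $d\{m(X),m(\widetilde X)\}$. It vanishes exactly on $\mathcal P_0$.

\begin{corollary}\label{cor:resolution}
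Under Assumptions~\ref{as:space} and~\ref{as:pred}, for every $0\leq\delta<\Delta(\Y)$ there is an undetectable alternative with effect greater than $\delta$. If $\Y$ is also compact, then $\varphi_n^*$ is consistent against every alternative with effect greater than $\Delta(\Y)$.
\end{corollary}

Thus $\Delta(\Y)$ is a detection boundary that does not shrink as the labeled or unlabeled sample grows.

\section{Response geometry and consistent testing}\label{sec:geometry}

We now determine when the resolution limit vanishes and then evaluate it on small Riemannian balls.

\subsection{Classification of response spaces}

Suppose first that $\Y$ is a closed convex subset of a Hilbert space, translated to contain the origin. Then $m(X)=E(Y\mid X)$, and residualizing on the predictor side works as it does for a scalar response. Let $\Phi:\R^p\to\ell_2$ be constructed in the same way as $\Psi$, and set
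\begin{equation}\label{eq:flat}
S=[\Phi(X)-E\{\Phi(X)\mid Z\}]\otimes Y,\qquad
\varphi_n^{\mathrm{lin}}=I\big\{\|\overline S_n\|>D(n\alpha)^{-1/2}\big\}.
\end{equation}
This test has level $\alpha$ and is consistent against every alternative. Our main theorem states that no other response space admits a test with these properties.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:space} and~\ref{as:pred} hold, and fix $\alpha\in(0,1)$. The following statements are equivalent.
\begin{enumerate}
\item[(a)] $(\Y,d)$ is isometric to a convex subset of a Hilbert space.
\item[(b)] $\Delta(\Y)=0$.
\item[(c)] No alternative is undetectable.
\item[(d)] Some sequence of tests is consistent against every alternative and has level $\alpha$ on $\mathcal P_0$ for every $n$.
\item[(e)] Some sequence of tests is consistent against every alternative and satisfies
$$\limsup_{n\to\infty}E_Q\varphi_n\leq\alpha\qquad\text{for each }Q\in\mathcal P_0.$$
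\end{enumerate}
If these statements fail, then for every sequence of tests that is consistent against all alternatives, there is a fixed $Q\in\mathcal P_0$ with $\limsup_nE_Q\varphi_n=1$.
\end{theorem}

Statement (e) shows that the obstruction persists when the level is required only asymptotically and one null law at a time. Condition (a) is much stronger than the negative type assumption of \citet{chen2026}, which asks for a Hilbert embedding of $d^{1/2}$ and imposes no convexity. Spheres and metric trees have negative type \citep{lyons2013}, but spheres and branching trees violate (a).

The geometric part of the theorem has a quantitative form. Let
$$\omega(\Y)=\sup\big|F_\mu(a)-F_\mu(b)-d^2(a,b)\big|,$$
where the supremum runs over probability measures $\mu$, means $b\in\Fr(\mu)$ and points $a\in\Y$. This is the largest error in the usual decomposition of mean squared distance into variance and squared bias.

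\begin{proposition}\label{prop:defect}
Under Assumption~\ref{as:space}, with $\Delta=\Delta(\Y)$,
$$\Delta^2/3\leq\omega(\Y)\leq D\Delta\{6+4\log(D/\Delta)\},$$
where the right side is read as zero if $\Delta=0$. Moreover, $\omega(\Y)=0$ if and only if $\Y$ is isometric to a convex subset of a Hilbert space.
\end{proposition}

\begin{remark}
The tower rule for Fr\'echet means is sometimes imposed as a structural condition, as in Assumption 3.2(i) of \citet{kurisu2024}. If means exist uniquely and the rule holds for all random objects, then two linked laws both have the mean of $\lambda$. Hence $\Delta(\Y)=0$, and under Assumption~\ref{as:space} the space satisfies (a).
\end{remark}

\subsection{The resolution limit under curvature}

Let $o$ be a point of a smooth connected Riemannian manifold, and let $B_r$ be the closed geodesic ball of radius $r$ about $o$. Write $R$ for the curvature tensor at $o$, with the sign for which $\langle R(u,v)v,u\rangle$ is the sectional curvature of an orthonormal pair. Define
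$$\|R\|=\max_{|u|,|v|,|w|\leq1}\big|R(u,v)v-R(u,w)w\big|.$$

\begin{theorem}\label{thm:curvature}
As $r\to0$,
$$\Delta(B_r)=\frac{2}{9\sqrt3}\,\|R\|\,r^3+O(r^4).$$
If the dimension is at least two and all sectional curvatures at $o$ equal $\kappa$, then $\|R\|=|\kappa|$.
\end{theorem}

Positive and negative curvature therefore have the same leading cost. On these balls every Fr\'echet function is strongly convex along geodesics, with a common constant, so the limit is not caused by an unstable mean.

\begin{remark}
The formula also calibrates analysis in a tangent space. By \eqref{eq:expansion} and \eqref{eq:trace} below, under $H_{0j}^{\oplus}$ the function $\tau(x)=E(\log_oY\mid X=x)$ satisfies
$$|\tau(X)-\tau(\widetilde X)|\leq\frac{\|R\|}3\max_{0\leq t\leq r}t(r^2-t^2)+O(r^4)=\frac{2\|R\|}{9\sqrt3}\,r^3+O(r^4)\quad\text{a.s.}$$
A Euclidean test that tolerates differences of this size is thus valid for $H_{0j}^{\oplus}$.
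\end{remark}

\section{Power under local alternatives}\label{sec:local}

The resolution limit concerns a least favorable alternative. This section shows that ordinary alternatives are affected as well. Consider laws of the form
\begin{equation}\label{eq:local}
P_x=(1-\epsilon)\mu_z+\epsilon\,\eta_x,
\end{equation}
where $\mu_z$ and $\eta_x$ are Markov kernels. At $\epsilon=0$ we have $Y\indep X_j\mid Z$. The class contains every law whose conditional likelihood ratio with respect to $\mu_z$ is at least $1-\epsilon$.

\begin{assumption}[Product structure]\label{as:product}
The response space is $\Y=\mathcal K\times\Y'\subseteq\R^q\times\mathcal N$, with the product Riemannian distance. Here $q\geq0$, $\mathcal K$ is compact and convex, $\Y'$ is compact, and $\mathcal N$ is a complete connected smooth Riemannian manifold in which no open set carries a nonzero parallel vector field.
\end{assumption}

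A parallel field has zero Ricci curvature in its own direction. The condition on $\mathcal N$ therefore holds whenever its Ricci tensor is definite. This covers spheres and hyperbolic spaces of dimension at least two, $SO(3)$, planar shape spaces, and positive definite matrices of determinant one with the affine-invariant metric. Let $\pi$ denote the projection onto $\R^q$, and let $\vol$ denote Riemannian volume.

\begin{theorem}\label{thm:local}
Suppose that Assumptions~\ref{as:pred} and~\ref{as:product} hold. Let $U\subseteq\Y$ be a nonempty open subset of $\R^q\times\mathcal N$, and let $c>0$. There is an $\epsilon_0>0$, depending only on the response geometry, $U$ and $c$, with the following property. Let $P$ have the form \eqref{eq:local}, with $0<\epsilon\leq\epsilon_0$ and $\mu_z\geq c\vol|_U$ for all $z$.
\begin{enumerate}
\item[(i)] If $E\{\pi(Y)\mid X\}=E\{\pi(Y)\mid Z\}$ almost surely, then $P$ is undetectable.
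\item[(ii)] Otherwise, the test \eqref{eq:flat} applied to $\pi(Y)$, which has level $\alpha$ on $\mathcal P_0$, is consistent against $P$. With the kernels fixed, its power also tends to one along $\epsilon=\epsilon_n$ whenever $\sqrt n\,\epsilon_n\to\infty$.
\end{enumerate}
\end{theorem}

When $q=0$, the condition in (i) is vacuous. The whole neighborhood \eqref{eq:local} is then undetectable, and its radius does not depend on $n$. The $n^{-1/2}$ local power that \citet{chen2026} obtain for conditional independence thus carries over to the mean hypothesis only on the Euclidean factor.

\begin{remark}\label{rem:sticky}
A simpler mechanism operates at singular points. Suppose that a probability measure $\rho$ and a point $b$ satisfy $F_\rho(a)-F_\rho(b)\geq c\,d(a,b)$ for all $a$, and that $\mu_z\geq\gamma\rho$, where $c,\gamma>0$. Each $F_{\eta_x}$ is $2D$-Lipschitz. Hence, for $\epsilon\leq\min\{1/2,\gamma c/(4D)\}$, the component $(\gamma/2)\rho+\epsilon\eta_x$ of $P_x$ has mean $b$. Taking $M=b$ on this component and $M=Y$ on the remainder gives a hidden mean.
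\end{remark}

\section{Common response spaces}\label{sec:examples}

Assumption~\ref{as:pred} is in force throughout this section. We use one further observation. If a law $\mu$ has two means $a$ and $b$, then averaging the linked pairs $(\delta_a,\mu)$ and $(\mu,\delta_b)$ gives a linked pair with unique means $a$ and $b$. Thus $\Delta(\Y)\geq d(a,b)$.

\begin{example}[Distributional responses]
Under the 2-Wasserstein distance, the distributions on $[0,1]$ form a convex set of quantile functions in $L_2$, so $\Delta=0$. For distributions on $[0,1]^2$, consider the uniform laws on the two pairs of opposite corners. They have two midpoints at distance $2^{-1/2}$ from each other, namely the uniform laws on the midpoints of opposite sides. Hence $\Delta\geq2^{-1/2}$, which is half the diameter.
\end{example}

\begin{example}[Positive definite matrix responses]
Under the Log-Cholesky distance, every bounded closed geodesically convex set satisfies Theorem~\ref{thm:main}(a). Under the affine-invariant distance, the $k\times k$ matrices with $k\geq2$ split into a line, with coordinate $\pi(Y)=k^{-1/2}\log\det Y$, and the matrices of determinant one. In the setting of Theorem~\ref{thm:local}, an alternative is detectable exactly when $X_j$ affects the conditional mean of $\log\det Y$.
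\end{example}

\begin{example}[Spherical responses]
Every point of the unit sphere $\mathbb S^k$ is a mean of the uniform law, so $\Delta(\mathbb S^k)$ equals the diameter. Now let $k\geq2$, and let $P_x$ be the von Mises--Fisher law with center $m(x)$ and fixed concentration $t>0$. The center is the unique mean, as one sees by reflecting in the bisector of $m(x)$ and any other point. If $d\{m(x),m_0(z)\}\leq\delta$ for some measurable $m_0$, then $P_x\geq e^{-t\delta}\mu_z$, where $\mu_z$ is the corresponding law centered at $m_0(z)$. By Theorem~\ref{thm:local}, there is a $\delta_0(k,t)>0$ such that every regression of this kind with $\delta\leq\delta_0$ is undetectable.
\end{example}

\begin{example}[Tree-valued responses]\label{ex:tree}
Let $\Y$ consist of $k\geq3$ segments of length $r$ joined at a point $o$. Then $\Delta(\Y)=r/2$; see Supplementary Material~\ref{app:tree}. A branch point thus produces a limit of order $r$, compared with $r^3$ for smooth curvature. Remark~\ref{rem:sticky} applies with $b=o$ and $\rho$ the normalized length measure.
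\end{example}

\section{Conclusion}\label{sec:conclusion}

Knowledge of the predictor law is enough to test conditional independence for any random object. Under Assumptions~\ref{as:space} and~\ref{as:pred}, it yields a valid and universally consistent test for the conditional Fr\'echet mean only in convex subsets of Hilbert spaces. In any other space, one must restrict the response regression, use a different metric, or accept that some effects cannot be detected. For compact spaces, the hidden mean criterion identifies these effects exactly.

The results concern the unrestricted null $\mathcal P_0$, so they do not conflict with tests that assume a model or an estimation rate for $m$. Two questions remain. We have proved the converse in Theorem~\ref{thm:hidden} only for compact spaces, and we have not given an efficient algorithm for the convex program in \eqref{eq:universal}.

\appendix
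\section*{Supplementary Material}

\section{Proofs for Section~\ref{sec:population}}

\subsection{Proof of Theorem~\ref{thm:hidden}(i)}\label{app:mixture}

Let $M$ be a hidden mean for $P$. Let $\lambda_z$ be its conditional law given $Z=z$, which is also its conditional law given $X=x$. Let $K(x,a)$ be the law of $Y$ given $(X,M)=(x,a)$. Since $\Y$ is Polish, there is a measurable map $\psi$ such that $\psi(z,U)\sim\lambda_z$ when $U$ is uniform on $[0,1]$.

Take a finite Borel partition of $\R^{p-1}$, and write $c(z)$ for the cell containing $z$. Attach independent uniform variables $\mathbf U=(U_c)$ to the cells. For $0<\epsilon<1$, put
$$M_{\mathbf U}(z)=\psi(z,U_{c(z)}),\qquad
Q_x^{\mathbf U}=(1-\epsilon)K\{x,M_{\mathbf U}(z)\}+\epsilon\,\delta_{M_{\mathbf U}(z)}.$$
If $X\sim\Pi$ is independent of $\mathbf U$, then $(X,M_{\mathbf U}(Z))$ has the law of $(X,M)$. By Fubini's theorem, for almost every $\mathbf U$ the point $M_{\mathbf U}(z)$ is a mean of $K\{x,M_{\mathbf U}(z)\}$ for almost every $x$. It is then the unique mean of $Q^{\mathbf U}_x$. Hence $Q^{\mathbf U}\in\mathcal P_0$ almost surely.

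Draw $\mathbf U$ and then a sample of size $n$ from $Q^{\mathbf U}$. Conditionally on predictors that fall in distinct cells, the responses are independent, with laws $(1-\epsilon)P_x+\epsilon\lambda_z$. Therefore
\begin{equation}\label{eq:tv}
\big|E_P\varphi_n-E_{\mathbf U}E_{Q^{\mathbf U}}\varphi_n\big|\leq n\epsilon+\binom n2\Pr\{c(Z)=c(Z')\}.
\end{equation}
Along refining partitions that separate points, the last probability decreases to $\Pr(Z=Z')$. Letting $\epsilon\to0$ proves the claim. \qed

We record a variant for later use. If $P$ already satisfies $H_{0j}^{\oplus}$ for $z$ outside a Borel set $B$, we may take $Q_x^{\mathbf U}=P_x$ for those $z$. The laws $Q^{\mathbf U}$ remain null, and \eqref{eq:tv} still holds.

\subsection{Proof of Theorem~\ref{thm:hidden}(ii)}

Since $\Y$ is compact, the laws of $(X,Y,M)$ with $X\sim\Pi$ form a weakly compact set. On this set, $E\{f(X)g(Y,M)\}$ is weakly continuous for every bounded Borel $f$ and continuous $g$. Indeed, $f$ can be approximated in $L_1(\Pi)$ by bounded continuous functions.

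By a monotone class argument and separability of $\Y$, the two requirements in Definition~\ref{def:hidden} are equivalent to
$$E\big([f(X)-E\{f(X)\mid Z\}]\,g(M)\big)=0,\qquad
E\big[f(X)g(M)\{d^2(Y,M)-d^2(Y,a)\}\big]\leq0$$
for all bounded Borel $f\geq0$, continuous $g\geq0$ and $a\in\Y$. The function $E\{f(X)\mid Z\}$ is fixed by $\Pi$, so these are closed linear constraints. It follows that $\mathcal C$ is convex and weakly compact, and that $C=\{E_Q\Psi:Q\in\mathcal C\}$ is compact in $\ell_2$.

Under any law, $E\|\overline\Psi_n-E\Psi\|^2\leq1/n$. Since $\mathcal P_0\subseteq\mathcal C$, Markov's inequality gives level $\alpha$. If $P\notin\mathcal C$, then $E_P\Psi\notin C$, because $\Psi$ determines laws. Its distance from the compact set $C$ is positive, so the power tends to one. \qed

\subsection{Proof of Corollary~\ref{cor:resolution}}\label{app:cor}

By Assumption~\ref{as:pred}, there is a rational $t$ for which
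$$B_0=\{z:0<\Pr(X_j\leq t\mid Z=z)<1\}$$
has positive probability. Take a linked pair whose unique means satisfy $d(m_0,m_1)>\delta$. Define $P^0_x=\mu_0$ if $x_j\leq t$, and $P^0_x=\mu_1$ otherwise. This law has effect $d(m_0,m_1)$. It has a hidden mean, obtained by drawing $M\sim\lambda$ independently of $X$ and then drawing $Y$ from the appropriate $K_i(M)$. By Theorem~\ref{thm:hidden}(i), it is undetectable.

Conversely, let $P\in\mathcal P\cap\mathcal C$. For almost every value $(x,\widetilde x)$ of $(X,\widetilde X)$, the laws $P_x$ and $P_{\widetilde x}$ are linked through $\lambda_z$ and have unique means. The effect is therefore at most $\Delta(\Y)$. An alternative with a larger effect lies outside $\mathcal C$, and Theorem~\ref{thm:hidden}(ii) applies. \qed

\section{Proofs for Section~\ref{sec:geometry}}

\subsection{Generic existence and uniqueness of means}

Under Assumption~\ref{as:space}, means need not exist or be unique. The following lemma removes this difficulty. It adapts the variational principles of \citet{borwein1987} and \citet{deville1993}.

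\begin{lemma}\label{lem:baire}
Let $\mu_1,\mu_2,\ldots$ be finite positive measures on $\Y$. There are positive measures $\rho$ of arbitrarily small mass such that every $\mu_k+\rho$ has exactly one mean.
\end{lemma}

\begin{proof}
The finite positive measures form a complete metric space under total variation. Let $G(\mu,\epsilon)$ be the set of $\rho$ for which $\{F_{\mu+\rho}\leq V(\mu+\rho)+\gamma\}$ has diameter at most $\epsilon$ for some $\gamma>0$. This set is open, because $\sup|F_\rho-F_{\rho'}|\leq D^2\|\rho-\rho'\|$.

It is also dense. Given $\rho$ and $t>0$, put $\gamma=t\epsilon^2/8$ and choose $b$ with $F_{\mu+\rho}(b)\leq V(\mu+\rho)+\gamma$. If $y$ minimizes $F_{\mu+\rho+t\delta_b}$ to within $\gamma$, then
$$V(\mu+\rho)+t\,d^2(y,b)\leq F_{\mu+\rho}(b)+\gamma\leq V(\mu+\rho)+2\gamma.$$
Thus $d(y,b)\leq\epsilon/2$, and $\rho+t\delta_b\in G(\mu,\epsilon)$.

By Baire's theorem, $\bigcap_{k,l}G(\mu_k,1/l)$ is dense. For $\rho$ in this intersection, the nonempty closed sublevel sets of $F_{\mu_k+\rho}$ have diameters tending to zero. By completeness of $\Y$, they meet in exactly one point.
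\end{proof}

\subsection{Proof of Proposition~\ref{prop:defect}}

Write $\omega=\omega(\Y)$.

\emph{Step 1: the upper bound.} We use an envelope argument, similar in spirit to the derivation of scoring rules for a mean in \citet{savage1971}. Fix a probability measure $\mu$, a mean $b\in\Fr(\mu)$, a point $a$ and $\epsilon>0$. By Lemma~\ref{lem:baire}, there is a $\rho$ of mass at most $\epsilon$ such that, for every rational $s>0$, the measures
$$\mu+s\delta_a+\rho\qquad\text{and}\qquad\delta_b+s\delta_a+\rho$$
have unique means, say $b_s$ and $b'_s$. After normalization these measures are linked, since $(\mu,\delta_b)$ is linked and the remaining parts coincide. Hence $d(b_s,b'_s)\leq\Delta$.

For $s\geq0$, define
$$v(s)=V(\mu+s\delta_a+\rho),\qquad w(s)=V(\delta_b+s\delta_a+\rho).$$
Both functions are infima of affine functions with slopes in $[0,D^2]$, so they are concave and Lipschitz. At rational $s>0$ they have the supergradients $d^2(b_s,a)$ and $d^2(b'_s,a)$. Comparing the objective at $b_s$ and at $a$ gives
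$$s\,d^2(b_s,a)\leq F_{\mu+\rho}(a)-F_{\mu+\rho}(b_s)\leq2D(1+\epsilon)\,d(b_s,a),$$
and the same argument applies to $b'_s$. Both points are therefore within $(1+\epsilon)h(s)$ of $a$, where $h(s)=D\min(1,2/s)$. At a point of differentiability of a concave function, supergradients at nearby points converge to the derivative. It follows that
\begin{equation}\label{eq:derivative}
|v'(s)-w'(s)|\leq(1+\epsilon)^2\min\{2\Delta h(s),h(s)^2\}\quad\text{for almost every }s>0.
\end{equation}

The Lipschitz bound on $F_{\mu+\rho}$ also gives
$$F_{\mu+\rho}(a)-D^2(1+\epsilon)^2/s\leq v(s)\leq F_{\mu+\rho}(a),$$
and similarly for $w$. Hence $v(s)-w(s)\to F_\mu(a)-d^2(a,b)$ as $s\to\infty$. At the other endpoint, $v(0)-w(0)$ is within $\epsilon D^2$ of $V(\mu)=F_\mu(b)$. Integrating \eqref{eq:derivative} and letting $\epsilon\to0$, we obtain
$$\big|F_\mu(a)-F_\mu(b)-d^2(a,b)\big|\leq\int_0^\infty\min\{2\Delta h(s),h(s)^2\}\,ds.$$
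The integral vanishes if $\Delta=0$. Otherwise, split it at $2$ and $2D/\Delta$. The three pieces are at most $4D\Delta$, $4D\Delta\log(D/\Delta)$ and $2D\Delta$.

\emph{Step 2: the lower bound.} Let $\mu_0,\mu_1$ be linked through $\lambda$, with means $m_0,m_1$. Apply the definition of $\omega$ to each $K_i(b)$ and integrate over $b\sim\lambda$. This gives constants $c_i$ such that $|F_{\mu_i}-c_i-F_\lambda|\leq\omega$ on $\Y$. Consequently,
$$2d^2(m_0,m_1)-2\omega\leq\{F_{\mu_0}(m_1)-F_{\mu_0}(m_0)\}+\{F_{\mu_1}(m_0)-F_{\mu_1}(m_1)\}\leq4\omega,$$
so $\Delta^2\leq3\omega$.

\emph{Step 3: the case $\omega=0$.} A closed convex subset of a Hilbert space has $\omega=0$ by the bias--variance identity. Conversely, suppose that $\omega=0$. If the probability measures $\mu,\mu'$ have means $b,b'$, then applying the identity twice gives
$$\iint d^2\,d\mu\,d\mu'=V(\mu)+V(\mu')+d^2(b,b').$$
Hence
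\begin{equation}\label{eq:negative}
\iint d^2\,d(\mu-\mu')\,d(\mu-\mu')=-2d^2(b,b')\leq0.
\end{equation}
By Lemma~\ref{lem:baire}, the probability measures that have a mean are dense in total variation. The left side of \eqref{eq:negative} is therefore nonpositive for all $\mu,\mu'$. In particular, $\sum_{k,l}t_kt_l\,d^2(y_k,y_l)\leq0$ for all finite families with $\sum_kt_k=0$. By the theorem of \citet{schoenberg1938}, this condition implies that $(\Y,d)$ embeds isometrically in a Hilbert space.

Identify $\Y$ with its image, which is closed by completeness. The left side of \eqref{eq:negative} now equals $-2\|\int y\,d\mu-\int y\,d\mu'\|^2$. Taking $\mu'=\delta_b$ shows that $\int y\,d\mu=b\in\Y$ whenever $\mu$ has a mean $b$. By density and closedness, $\int y\,d\mu\in\Y$ for every probability measure $\mu$ on $\Y$. Thus $\Y$ is convex. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

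Proposition~\ref{prop:defect} shows that (a) and (b) are equivalent. Under (a), the statistic in \eqref{eq:flat} satisfies $E\|S\|^2\leq D^2$ and
$$ES=E\big(\Phi(X)\otimes[m(X)-E\{m(X)\mid Z\}]\big).$$
Since $\Phi$ determines finite signed measures, $ES=0$ if and only if $H_{0j}^{\oplus}$ holds. Markov's inequality then gives (d). Clearly (d) implies both (c) and (e).

Suppose now that $\Delta(\Y)>0$. Corollary~\ref{cor:resolution} shows that (c) fails. It remains to prove the last assertion, which also rules out (e).

Let $(\varphi_n)$ be consistent against every alternative, and take $P^0$ and $B_0$ from Section~\ref{app:cor} with $\delta=0$. We construct decreasing sets $B_k$ of positive probability and laws $P^k$ with two properties: $P^k_x=P^0_x$ for $z\in B_k$, and $P^k$ satisfies $H_{0j}^{\oplus}$ for $z\notin B_k$. Both hold for $k=0$. Any such $P^k$ is an alternative and has a hidden mean.

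Given $P^k$, choose $n_k\geq k+1$ with $E_{P^k}\varphi_{n_k}\geq1-2^{-k}$. By the variant at the end of Section~\ref{app:mixture}, some $Q^k\in\mathcal P_0$ agrees with $P^k$ for $z\notin B_k$ and satisfies $E_{Q^k}\varphi_{n_k}\geq1-2^{1-k}$. Since $Z$ has no atoms, there is a Borel set $B_{k+1}\subseteq B_k$ with
$$0<\Pr(Z\in B_{k+1})\leq2^{-k}/n_k.$$
Let $P^{k+1}$ agree with $P^0$ for $z\in B_{k+1}$ and with $Q^k$ elsewhere. This completes the induction.

By construction, $Q^{k+1}$ and $Q^k$ agree for $z\notin B_{k+1}$, and $\bigcap_kB_k$ has probability zero. There is therefore a single law $Q$ that agrees with $Q^k$ outside $B_{k+1}$ for every $k$. It belongs to $\mathcal P_0$, and
$$E_Q\varphi_{n_k}\geq E_{Q^k}\varphi_{n_k}-n_k\Pr(Z\in B_{k+1})\geq1-3\cdot2^{-k}.$$
Hence $\limsup_nE_Q\varphi_n=1$. \qed

\subsection{Proof of Theorem~\ref{thm:curvature}}

We use normal coordinates at $o$, so that $B_r=\{y:|y|\leq r\}$. All remainders are uniform over laws on $B_r$. Two standard facts are needed. First, for small $r$, every law on $B_r$ has a unique mean, which is the unique critical point of its Fr\'echet function in $B_r$ \citep{karcher1977}. Second, $d^2$ is smooth near $(o,o)$, with fourth-order Taylor polynomial
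$$|a-y|^2-\tfrac13\langle R(a,y)y,a\rangle,$$
and $d(a,y)=|a-y|\{1+O(r^2)\}$ on $B_r$. See \citet{pennec2019} for expansions of this kind and their use for Fr\'echet means.

\emph{Step 1: the means of a linked pair.} For a symmetric matrix $\Sigma$, define $\mathcal R[\Sigma]$ by linearity from $\mathcal R[vv^\top]u=R(u,v)v$. If $Y$ has mean $b$, the critical point equation reads
$$EY=b-\tfrac13E\{R(b,Y)Y\}+O(r^4).$$
In particular, $W=Y-b$ has $EW=O(r^3)$. Since $R(b,Y)Y=R(b,W)b+R(b,W)W$, we obtain
\begin{equation}\label{eq:expansion}
EY=b-\tfrac13\mathcal R[\Cov Y]\,b+O(r^4),\qquad \tr\Cov Y\leq r^2-|b|^2+O(r^4).
\end{equation}

Let $\mu_0,\mu_1$ be linked, with means $m_0,m_1$. Draw $M\sim\lambda$ and $Y_i\sim K_i(M)$. Put $\overline M=EM$ and $\Sigma_i(M)=\Cov(Y_i\mid M)$. Applying \eqref{eq:expansion} conditionally on $M$ gives
\begin{align*}
EY_i&=\overline M-\tfrac13E\{\mathcal R[\Sigma_i(M)]M\}+O(r^4),\\
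\Cov Y_i&=E\Sigma_i(M)+\Cov M+O(r^4).
\end{align*}
Applying it unconditionally gives $m_i=\overline M+O(r^3)$ and then
$$m_i=EY_i+\tfrac13\mathcal R[\Cov Y_i]\,\overline M+O(r^4).$$
Subtracting the expressions for $i=0$ and $i=1$ yields
\begin{equation}\label{eq:difference}
m_0-m_1=\tfrac13E\big\{\mathcal R[\Sigma_1(M)-\Sigma_0(M)](M-\overline M)\big\}+O(r^4).
\end{equation}

\emph{Step 2: the upper bound.} The positive semidefinite matrices of trace at most one form the convex hull of $\{vv^\top:|v|\leq1\}$. Thus, for positive semidefinite $\Sigma,\Sigma'$ of trace at most $s$,
\begin{equation}\label{eq:trace}
|\mathcal R[\Sigma-\Sigma']u|\leq s\,\|R\|\,|u|.
\end{equation}
Together with \eqref{eq:expansion} and \eqref{eq:difference}, this gives
$$|m_0-m_1|\leq\tfrac13\|R\|\,r^3\,E\{(1-|N|^2)|N-EN|\}+O(r^4),\qquad N=M/r.$$
Write $e=EN$, $s=|N-e|$ and $t=3^{-1/2}$. Then, pointwise,
\begin{align*}
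(1-|N|^2)s+2t\langle e,N-e\rangle
&=s-s^3-s|e|^2-2(s-t)\langle e,N-e\rangle\\
&\leq s-s^3+s(s-t)^2\\
&=(1+t^2)s-2ts^2\leq\frac{(1+t^2)^2}{8t}=\frac2{3\sqrt3}.
\end{align*}
The inner product on the left has expectation zero. Taking expectations proves the upper bound.

\emph{Step 3: the lower bound.} Let $u,v,w$ attain $\|R\|$, with $|u|=1$, and let $M=\pm ru/\sqrt3$ with equal probabilities. For either value of $M$ we construct a law $K(M,v)$ with mean $M$. If $v=0$, take $\delta_M$. Otherwise, consider the geodesic $\gamma$ with $\gamma(0)=M$ and coordinate velocity $\gamma'(0)=v/|v|$. The Christoffel symbols are $O(r)$, so
$$\gamma(s)=M+sv/|v|+O(r^3),\qquad |s|\leq2r.$$
The geodesic crosses the boundary of $B_r$ transversally at parameters $s_-<0<s_+$ with $-s_-s_+=r^2-|M|^2+O(r^4)$. Weight the two crossing points so that the parameter has expectation zero. The resulting law has mean $M$, and the parameter has variance $-s_-s_+$. Mix this law, with weight $|v|^2$, with $\delta_M$. The mixture $K(M,v)$ has mean $M$ and covariance $\frac23r^2vv^\top+O(r^4)$.

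Take $(K_1,K_0)=(K(M,v),K(M,w))$ at $M=ru/\sqrt3$, and interchange $v$ and $w$ at the other value of $M$. Equation~\eqref{eq:difference} becomes
$$m_0-m_1=\frac{2r^3}{9\sqrt3}\{R(u,v)v-R(u,w)w\}+O(r^4),$$
which matches the upper bound.

Finally, under constant curvature, $R(u,v)v=\kappa(|v|^2u-\langle u,v\rangle v)$. For $|v|\leq1$, this vector lies in the ball with center $\kappa u/2$ and radius $|\kappa||u|/2$. Hence $\|R\|\leq|\kappa|$, with equality for orthonormal $u,v$ and $w=0$. \qed

\section{Proofs for Sections~\ref{sec:local} and~\ref{sec:examples}}

\subsection{Proof of Theorem~\ref{thm:local}}

The Fr\'echet function on $\mathcal K\times\Y'$ is a sum over the two factors, and $\mathcal K$ is convex. Hence $\pi\{m(X)\}=E\{\pi(Y)\mid X\}$ for every law in $\mathcal P$. Part (ii) follows from the first paragraph of Section~\ref{app:main}, because $ES$ is proportional to $\epsilon$ under \eqref{eq:local}.

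For part (i), we construct a hidden mean and apply Theorem~\ref{thm:hidden}(i). The idea is to distribute the contamination among finitely many components whose means are held fixed. Write $\mathcal M=\R^q\times\mathcal N$. Constants below depend only on the geometry, $U$ and $c$.

Shrinking $U$, we may assume that it is an open ball $B(o,r)$ such that $B(o,4r)$ is strongly convex, $d^2$ is smooth on $B(o,4r)^2$, and the Hessian of $d^2(\cdot,y)$ is at least the identity on $B(o,4r)$ for $y\in U$.

\emph{Step 1: choice of the fixed means.} For $b\in U$, consider the finite-dimensional space of functions on $U$
$$\mathcal E_b=\{y\mapsto t+\langle e,\log_by\rangle:\ t\in\R,\ e\in T_b\mathcal M\}.$$
A member of $\mathcal E_b$ is affine in normal coordinates at $b$, so its Hessian vanishes at $b$. A function in $\bigcap_{b\in U}\mathcal E_b$ therefore has a parallel gradient. By Assumption~\ref{as:product}, the $\mathcal N$-component of this gradient vanishes, so the function is an affine function of $\pi(y)$. Because the spaces $\mathcal E_b$ are finite-dimensional, finitely many points $b_1,\ldots,b_L\in U$ already have the same intersection.

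We enlarge this list in two ways. First, we add points so that the $\pi(b_l)$ affinely span $\R^q$. Second, the cut locus of any $y\in\Y$ has volume zero, so $d^2$ is smooth near $(b,y)$ for some $b\in U$. By compactness, we can add finitely many points and partition $\Y$ into Borel sets $A_1,\ldots,A_L$, some possibly empty, such that $d^2$ is smooth near $\{b_l\}\times\overline{A_l}$.

Put $\xi_l(a)=\log_{b_l}a$ for $a\in U$, and $\xi_l(a)=0$ otherwise. Then
\begin{equation}\label{eq:taylor}
\big|d^2(a,y)-d^2(b_l,y)+2\langle\log_{b_l}y,\xi_l(a)\rangle\big|\leq C\,d^2(a,b_l),\qquad a\in\Y,\ y\in A_l\cup U.
\end{equation}
For $a$ near $b_l$ this is Taylor's theorem. For the remaining $a$, it holds because the left side is bounded.

\emph{Step 2: base measures.} The function $e\mapsto\int_U\exp\langle e,\log_{b_l}y\rangle\,d\!\vol(y)$ is coercive, since $\log_{b_l}U$ contains a neighborhood of zero. Exponential tilting by its minimizer gives a probability measure $\rho_l$ on $U$ with $\int\log_{b_l}y\,d\rho_l=0$ and a density bounded above and away from zero.

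For $a\in B(o,4r)$, strong convexity gives $F_{\rho_l}(a)-F_{\rho_l}(b_l)\geq d^2(a,b_l)/2$. For other $a$, the difference is at least $9r^2-4r^2$. Hence, for some $c_1>0$,
\begin{equation}\label{eq:growth}
F_{\rho_l}(a)-F_{\rho_l}(b_l)\geq c_1d^2(a,b_l),\qquad a\in\Y.
\end{equation}
Fix $\gamma>0$ so small that $\gamma\sum_l\rho_l\leq(c/2)\vol|_U$.

\emph{Step 3: exchanges between components.} Let $\mathcal V$ be the vector space of tuples $(\nu_1,\ldots,\nu_L)$ of signed measures on $U$ with bounded densities, each of total mass zero, such that $\sum_l\nu_l=0$. Define
$$\mathcal T:\mathcal V\to\bigoplus_lT_{b_l}\mathcal M,\qquad
\mathcal T\nu=\Big(\int\log_{b_l}y\,d\nu_l\Big)_{l\leq L}.$$
We claim that the range of $\mathcal T$ contains
$$\mathcal G=\Big\{(g_l):\sum_l\pi_*g_l=0\Big\},$$
where $\pi_*$ extracts the Euclidean component of a tangent vector.

Suppose that $(e_l)$ is orthogonal to the range. Testing against tuples with only two nonzero entries shows that the functions $\langle e_l,\log_{b_l}\cdot\rangle$ differ from one another by constants on $U$. Each of them thus belongs to $\bigcap_l\mathcal E_{b_l}$. By Step 1, they all equal $\langle e,\pi(\cdot)\rangle$ up to constants, for a common $e\in\R^q$. Differentiating at $b_l$ gives $e_l=(e,0)$. Therefore $(e_l)$ is orthogonal to $\mathcal G$, which proves the claim.

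Fix a linear right inverse of $\mathcal T$ on $\mathcal G$. Since $\mathcal G$ is finite-dimensional, this inverse is bounded for the supremum norm of the densities.

\emph{Step 4: the coupling.} Under the hypothesis of (i), $\int\pi\,d\eta_x$ is almost surely a function of $z$. Since the $\pi(b_l)$ affinely span $\R^q$, there are uniformly bounded measurable weights $w_l(z)$, possibly negative, such that
$$\sum_lw_l(z)=1,\qquad\sum_lw_l(z)\pi(b_l)=\int\pi\,d\eta_x.$$
Define
$$\zeta_{l,x}=\eta_x|_{A_l}+\{w_l(z)-\eta_x(A_l)\}\rho_1,\qquad g_{l,x}=\int\log_{b_l}y\,d\zeta_{l,x}.$$
Then $\zeta_{l,x}$ has mass $w_l(z)$, and $\sum_l\zeta_{l,x}=\eta_x$. Since $\pi_*\log_{b_l}y=\pi(y)-\pi(b_l)$, the uniformly bounded vector $(g_{l,x})_l$ lies in $\mathcal G$. Let $(\nu_{l,x})_l$ be the image of $-(g_{l,x})_l$ under the right inverse, and set
$$K_{l,x}=\gamma\rho_l+\epsilon(\zeta_{l,x}+\nu_{l,x}).$$

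The signed measure $\zeta_{l,x}+\nu_{l,x}$ is carried by $A_l\cup U$, has uniformly bounded total variation, and integrates $\log_{b_l}$ to zero. Its negative part is carried by $U$ and has a uniformly bounded density. For small $\epsilon$, therefore, $K_{l,x}$ is a positive measure, and \eqref{eq:taylor} and \eqref{eq:growth} give
$$F_{K_{l,x}}(a)-F_{K_{l,x}}(b_l)\geq(\gamma c_1-C'\epsilon)\,d^2(a,b_l).$$
Choose $\epsilon_0\leq1/2$ so that positivity holds and $C'\epsilon_0\leq\gamma c_1$. Then $b_l$ is a mean of $K_{l,x}$, and the mass $\gamma+\epsilon w_l(z)$ of $K_{l,x}$ depends only on $z$. The remainder
$$P_x-\sum_lK_{l,x}=(1-\epsilon)\mu_z-\gamma\sum_l\rho_l$$
is a positive measure that also depends only on $z$.

Put $M=b_l$ on the component $K_{l,x}$ and $M=Y$ on the remainder. The law of $M$ given $X$ depends only on $Z$. Given $(X,M)$, the law of $Y$ is a mixture of laws with mean $M$. Thus $M$ is a hidden mean. \qed

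\subsection{Computation for Example~\ref{ex:tree}}\label{app:tree}

Let $\theta_l(y)=d(o,y)$ on the $l$th segment and $\theta_l(y)=-d(o,y)$ elsewhere, and write $\mu\theta_l=\int\theta_l\,d\mu$. At distance $t$ from $o$ on that segment, the Fr\'echet function of a probability measure $\mu$ equals $F_\mu(o)+t^2-2t\,\mu\theta_l$. Since $\theta_l+\theta_{l'}\leq0$ for $l\neq l'$, at most one $\mu\theta_l$ is positive. The unique mean lies at distance $\mu\theta_l$ on that segment, or at $o$ if there is none. Consequently, a law $K$ with mean $b$ satisfies $-r\leq K\theta_l\leq\theta_l(b)$, with equality on the right when $\theta_l(b)>0$.

Let $\mu_0,\mu_1$ be linked through $\lambda$. For $l\neq l'$ we have $\mu_0\theta_l+\mu_1\theta_{l'}\leq\lambda(\theta_l+\theta_{l'})\leq0$. The two means therefore lie on a common closed segment, say the $l$th. Put $s=\lambda\{\theta_l>0\}$. Both $\mu_0\theta_l$ and $\mu_1\theta_l$ are at most $sr$, and they differ by at most $(1-s)r$. Their positive parts thus differ by at most $r/2$.

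For equality, let $e_1,e_2,e_3$ be three tips. The laws $\frac12\delta_{e_1}+\frac14\delta_{e_2}+\frac14\delta_{e_3}$ and $\frac12\delta_{e_1}+\frac12\delta_o$ are linked through $\lambda=\frac12\delta_{e_1}+\frac12\delta_o$. Their means are $o$ and the midpoint of the first segment. \qed

\end{document}
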